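# A short proof of global convergence for the Gauss-Newton-based BFGS method with filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krejić, Lužanin and Stojkovska combined the Gauss-Newton-based BFGS method of Li and Fukushima with a multidimensional filter. We give a short, self-contained convergence proof for this method under their assumptions, namely that the Jacobian is continuous, symmetric, bounded and uniformly nonsingular near a level set. The residual and the distance to the solution set tend to zero, so the iterates converge to the solution whenever it is unique. The proof does not invoke the convergence of the method without filter, and it shows that the boundedness assumption on the filter is redundant. Two examples show that uniqueness, which the original theorem takes to follow from the assumptions, does not follow from them and cannot be omitted.

**Key words.** BFGS update, multidimensional filter, symmetric nonlinear equations, global convergence

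**AMS subject classification.** 65H10, 90C53

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

for a function $f$ of class $C^2$. With $g=\nabla f$, its stationary points are the solutions of

$$g(x)=0, \tag{2}$$

a system whose Jacobian $\nabla g$ is symmetric. Everything below applies to any continuous $g:\mathbb R^n\to\mathbb R^n$ satisfying the assumptions of Section 3.

Li and Fukushima [7] solved such systems by a BFGS method that approximates the Gauss-Newton matrix $\nabla g(x)^2$ and uses a derivative-free line search. Krejić, Lužanin and Stojkovska [6] added a variant of the multidimensional filter of Gould, Leyffer and Toint [4]. Their main result [6, Theorem 3.3] asserts convergence of the iterates to "the unique solution" of (2) under four assumptions, A0–A3.

The proof in [6], the only one known to us, has two cases. If the filter is used infinitely often, it argues with nested subsequences. Otherwise it quotes the convergence theorem of [7], which contains the whole analysis of the BFGS matrices. The usual tool for such an analysis is a theorem of Byrd and Nocedal [1], which controls the search direction for a fixed fraction of the iterations.

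The present proof needs neither theorem. It has no case distinction, extracts no convergent subsequence and counts no iterations. Its core is the single ratio

$$\frac{\|B_ks_k\|^2+\|s_k\|^2}{s_k^TB_ks_k},$$

where $B_k$ is the BFGS matrix and $s_k$ the step. If the residual stays away from zero, the line search forces this ratio to infinity. Each late update multiplies $e^{-\operatorname{tr}B_k}\det B_k$ by at least a constant times the same ratio. This is impossible, because that number is always less than $1$.

Several ingredients are borrowed. The function $\operatorname{tr}B-\ln\det B$ is due to Byrd and Nocedal [1]. It is used in a proof by contradiction for convex problems in [8, Section 6.4], and a related inequality appears in [3, Lemma 2.3]. Summing the line search inequality and bounding $y_k^Ts_k$ from below follow [7]. The separation of filter entries underlies the arguments of [4, 6]. Lemma 3.2 adapts the classical Newton flow proof of Hadamard's global inversion theorem, see [2, 9].

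One correction to the statement of [6, Theorem 3.3] is unavoidable. Assumptions A0–A3 allow (2) to have many solutions, and the iterates may then diverge. Uniqueness must therefore be read as a hypothesis. We prove from A1–A3 alone that a solution exists and that the iterates approach the solution set. This gives the conclusion of [6, Theorem 3.3] in every instance in which "the unique solution" exists.

Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 gives the examples that justify the correction.

## 2 Algorithm

Vector norms are Euclidean, matrix norms are the induced ones, and $g_k=g(x_k)$. Fix a partition $I_1,\dots,I_d$ of $\{1,\dots,n\}$. Let $g_{I_j}$ be the corresponding blocks of $g$, and put

$$\phi_j(x)=\|g_{I_j}(x)\|,\qquad \phi(x)=(\phi_1(x),\dots,\phi_d(x)).$$

Thus $\phi(x)$ has nonnegative components and $\|\phi(x)\|=\|g(x)\|$.

The *filter* is a set $\mathcal F\subset\mathbb R^d$. Given $\gamma\in(0,1)$, a point $x$ is *acceptable* if for each $w\in\mathcal F$ there is an index $j$ with

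$$\phi_j(x)<w_j-\gamma\max\{\|w\|,\|\phi(x)\|\}. \tag{3}$$

To *add* $x$ to the filter means to insert $\phi(x)$ and delete every other entry $w$ with $w\ge\phi(x)$ componentwise.

**ALGORITHM GNbBFGSf** ([6]).

**Step 0.** The data are a point $x_0$, a symmetric positive definite matrix $B_0$, an initial filter, a positive summable sequence $\{\varepsilon_k\}$, and constants $r,\gamma\in(0,1)$ and $\sigma_1,\sigma_2,\lambda_{-1}>0$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise set

$$q_k=\frac{g(x_k+\lambda_{k-1}g_k)-g_k}{\lambda_{k-1}},\qquad p_k=-B_k^{-1}q_k .$$

**Step 2.** Let $\lambda_k$ be the first $\lambda$ among $1,r,r^2,\dots$ for which $x_k+\lambda p_k$ is acceptable or

$$\|g(x_k+\lambda p_k)\|^2-\|g_k\|^2\le-\sigma_1\|\lambda g_k\|^2-\sigma_2\|\lambda p_k\|^2+\varepsilon_k\|g_k\|^2. \tag{4}$$

**Step 3.** Set $s_k=\lambda_kp_k$ and $x_{k+1}=x_k+s_k$. If (4) fails for $\lambda=\lambda_k$, add $x_{k+1}$ to the filter.

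**Step 4.** Set $\delta_k=g_{k+1}-g_k$ and $y_k=g(x_k+\delta_k)-g_k$. Keep $B_{k+1}=B_k$ unless $y_k^Ts_k>0$, in which case

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{5}$$

**Step 5.** Increase $k$ by one and return to Step 1.

We use only the following algebraic facts about the update [8, Sections 6.1 and 6.4]. If $B_k$ is symmetric positive definite and $y_k^Ts_k>0$, then the matrix (5) is also symmetric positive definite, and

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\frac{\|y_k\|^2}{y_k^Ts_k},\qquad \det B_{k+1}=\frac{y_k^Ts_k}{s_k^TB_ks_k}\det B_k. \tag{6}$$

Step 2 terminates because $g$ is continuous and $\varepsilon_k\|g_k\|^2>0$. If the algorithm stops, it has found a solution. We therefore assume that $g_k\ne0$ for all $k$.

## 3 Convergence result

Let $\mathcal A$ be the set of indices $k$ for which $x_k$ is added to the filter in Step 3. The first assumption of [6] is the following.

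**A0** There is a constant $C>0$ with $\|g_k\|\le C$ for all $k\in\mathcal A$.

Given such a $C$ and a number $\varepsilon>\sum_k\varepsilon_k$, the level set of [6] is

$$\Omega=\{x:\|g(x)\|\le R\},\qquad R=e^{\varepsilon/2}\max\{C,\|g_0\|\}.$$

We also put $\kappa=\exp(\frac12\sum_k\varepsilon_k)$ and $R_0=\kappa\max\{C,\|g_0\|\}$, so that $R_0<R$.

**Lemma 3.1** *Assumption A0 always holds, and for each $\eta>0$ only finitely many $k\in\mathcal A$ have $\|g_k\|\ge\eta$. Moreover, for $l\le k$,*

$$\|g_k\|\le\kappa\max\{\|g_i\|: i\in\{l\}\cup(\mathcal A\cap(l,k])\}. \tag{7}$$

*In particular, $\|g_k\|\le R_0$ and $x_k\in\Omega$ for all $k$.*

**Proof.** Let $i<k$ belong to $\mathcal A$. An entry leaves the filter only when one that is componentwise no larger enters. So when $x_k$ is tested, the filter contains some $w\le\phi(x_i)$, and (3) gives an index $j$ with

$$\gamma\|g_k\|<\phi_j(x_i)-\phi_j(x_k).$$

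The right-hand side is at most $\|g_i\|$, so the choice $i=\min\mathcal A$ proves A0. It is also at most $\|\phi(x_i)-\phi(x_k)\|$. Hence the vectors $\phi(x_k)$ with $k\in\mathcal A$ and $\|g_k\|\ge\eta$ are more than $\gamma\eta$ apart. Since they lie in a bounded set, there are finitely many of them.

If $j+1\notin\mathcal A$, then (4) gives $\|g_{j+1}\|^2\le e^{\varepsilon_j}\|g_j\|^2$. Multiplying these inequalities for $i\le j<k$, where $i$ is the largest index occurring in the maximum, proves (7). The last claim is (7) with $l=0$. □

The remaining assumptions of [6] are these.

**A1** The mapping $g$ is of class $C^1$ on an open set $\Omega_1\supset\Omega$.

**A2** For some $M>0$ and all $x\in\Omega_1$, the matrix $\nabla g(x)$ is symmetric and $\|\nabla g(x)\|\le M$.

**A3** For some $m>0$, we have $\|\nabla g(x)p\|\ge m\|p\|$ whenever $x\in\Omega_1$ and $p\in\mathbb R^n$.

The next lemma does not involve the algorithm. It replaces the assertions, made without proof in [6], that $\Omega$ is bounded and contains only one solution.

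**Lemma 3.2** *Under A1 and A3, each connected component $K$ of $\Omega$ contains exactly one solution $z$ of (2), and $\|x-z\|\le\|g(x)\|/m$ for all $x\in K$. In particular, $K$ is compact.*

**Proof.** Consider the equation $\dot\xi=-\nabla g(\xi)^{-1}g(\xi)$ on $\Omega_1$, with $\xi(0)=x\in\Omega$. By the inverse function theorem, $v=g(\xi)$ is a local $C^1$ coordinate, in which the equation reads $\dot v=-v$. So the solution is unique, hence continuous in $x$ [5, Chapter V], and it satisfies $g(\xi(t))=e^{-t}g(x)$.

For $t\ge0$ the solution therefore stays in the closed set $\Omega$ and has speed at most $e^{-t}\|g(x)\|/m$. Thus it exists for all $t\ge0$ and converges, uniformly in $x\in\Omega$, to a zero $\pi(x)$ of $g$. This zero lies in the component of $x$, and $\|x-\pi(x)\|\le\|g(x)\|/m$.

The map $\pi$ is continuous and the zeros of $g$ are isolated, so $\pi$ is constant on $K$. As $\pi$ fixes every zero, its value is the only zero in $K$. □

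The main step follows.

**Lemma 3.3** *Under A1–A3, $\inf_k\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\eta>0$ for all $k$. By Lemma 3.1 the set $\mathcal A$ is finite, so $\lambda_k$ satisfies (4) for all $k\ge k_0$, say. Summation gives

$$\sum_{k\ge k_0}\big(\sigma_1\eta^2\lambda_k^2+\sigma_2\|s_k\|^2\big)\le(1+\varepsilon)R^2 .$$

Hence $\lambda_k\to0$ and $s_k\to0$. From now on, $k$ is large.

*Linearization.* By A2, a segment starting at $x_k$ must run for a length of at least $(R-R_0)/M$ before $\|g\|$ can reach $R$. So $[x_k,x_{k+1}]\subset\Omega$, and all late iterates lie in one component of $\Omega$. That component is compact by Lemma 3.2, so $\nabla g$ is uniformly continuous on a neighbourhood of it. With $J_k=\nabla g(x_k)$, it follows that

$$g(x_k+h_k)-g_k=J_kh_k+o(\|h_k\|)\quad\text{whenever } h_k\to0. \tag{8}$$

Taking $h_k=\lambda_{k-1}g_k$, then $h_k=s_k$, and then $h_k=\delta_k$, we obtain

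$$q_k=J_kg_k+o(1),\qquad \delta_k=J_ks_k+o(\|s_k\|),\qquad y_k=J_k^2s_k+o(\|s_k\|). \tag{9}$$

Now $B_ks_k=-\lambda_kq_k$ and $s_k^TJ_k^2s_k=\|J_ks_k\|^2$. So A2 and A3 give, for some constant $L$,

$$\|B_ks_k\|\ge\tfrac12m\eta\lambda_k,\qquad y_k^Ts_k\ge\tfrac12m^2\|s_k\|^2,\qquad \|y_k\|^2\le L\,y_k^Ts_k. \tag{10}$$

In particular $s_k\neq0$, the update (5) is performed, and we may define

$$u_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad v_k=\frac{\|s_k\|^2}{s_k^TB_ks_k}.$$

*The line search forces $u_k+v_k\to\infty$.* Since $\lambda_k<1$, the trial value $\lambda=\lambda_k/r$ violated (4). By (8), (9) and the symmetry of $J_k$, the left-hand side of (4) at this value is

$$\tfrac2r\,g_k^TJ_ks_k+o(\|s_k\|)=\tfrac2r\,q_k^Ts_k+o(\|s_k\|).$$

The right-hand side is at least $-r^{-2}(\sigma_1R^2\lambda_k^2+\sigma_2\|s_k\|^2)$. Hence $-q_k^Ts_k\le o(\lambda_k+\|s_k\|)$. Multiplying by $\lambda_k$ and using the first inequality in (10), we get

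$$0<s_k^TB_ks_k=-\lambda_kq_k^Ts_k\le o(\lambda_k^2+\|s_k\|^2)=o(\|B_ks_k\|^2+\|s_k\|^2).$$

This says that $u_k+v_k\to\infty$.

*The update forbids it.* Let $W_k=e^{-\operatorname{tr}B_k}\det B_k$. This is the product of $\mu e^{-\mu}$ over the eigenvalues $\mu$ of $B_k$, so $0<W_k<1$. By the Cauchy–Schwarz inequality $u_kv_k\ge1$, and thus

$$e^{u_k}v_k\ge\big(1+\tfrac12u_k^2\big)v_k\ge\tfrac12(u_k+v_k).$$

Now (6) and (10) yield

$$\frac{W_{k+1}}{W_k}=\exp\Big(u_k-\frac{\|y_k\|^2}{y_k^Ts_k}\Big)\frac{y_k^Ts_k}{s_k^TB_ks_k}\ \ge\ \frac{m^2}{2e^{L}}\,e^{u_k}v_k\ \ge\ \frac{m^2}{4e^{L}}(u_k+v_k)\to\infty .$$

So $W_k\to\infty$, which contradicts $W_k<1$. □

**Theorem 3.4** *Assume A1–A3, and let $\{x_k\}$ be the iterates of Algorithm GNbBFGSf. Then the solution set $Z$ of (2) is nonempty, and*

$$\operatorname{dist}(x_k,Z)\le\frac{\|g(x_k)\|}{m}\to0 .$$

*In particular, $x_k\to x^*$ whenever $x^*$ is the unique solution of (2). The solution is unique if and only if $\Omega$ is connected.*

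**Proof.** Let $\eta>0$. Since no $g_k$ vanishes, Lemma 3.3 provides arbitrarily large $l$ with $\|g_l\|<\eta$. By Lemma 3.1 we can take $l$ so large that also $\|g_i\|<\eta$ for all $i\in\mathcal A$ with $i>l$. Then (7) gives $\|g_k\|<\kappa\eta$ for all $k\ge l$. Thus $g_k\to0$. The other claims follow from Lemma 3.2, since $\Omega$ contains $Z$ and all the iterates. □

Uniqueness is automatic when $\Omega_1=\mathbb R^n$. Indeed, Lemma 3.2 then applies with any value of $R$, and for large $R$ the level set contains the segment joining any two given solutions.

## 4 Examples

This section is not needed for the proof. Problem 1 shows that A0–A3 do not imply uniqueness, even when $\Omega_1$ is convex. Problem 2 shows that without uniqueness the iterates need not converge at all.

**Problem 1.** Let $f(a,b)=e^a\cos b-a$ on $\mathbb R^2$. Then $\|g(a,b)\|=|e^{a+ib}-1|$, and $\nabla g(a,b)$ is $e^a$ times a symmetric orthogonal matrix.

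Take the initial filter $\{\phi(x_0)\}$. The first step in the proof of Lemma 3.1 then applies with $i=0$ and gives A0 with $C=\|g_0\|/\gamma$. For $x_0\ne0$ close to the origin we have $R\le\frac12$, so $\Omega$ lies in the strip $\Omega_1=\{|a|<1\}$. Assumptions A1–A3 hold there with $M=e$ and $m=1/e$. Yet every point $(0,2\pi j)$, $j\in\mathbb Z$, solves (2).

**Problem 2.** Let $n=1$. Choose a smooth $1$-periodic function $h$ whose zeros are all simple, with $h(x)=x$ for $|x|\le\frac14$. Choose a smooth $w:\mathbb R\to[0,1]$ with bounded derivative, equal to $2^{-k}$ on $[k-\frac14,k+\frac14]$ for $k=0,1,\dots$. For $0<c\le\frac14$, let $f$ be a primitive of

$$g=h-cw .$$

With $c_k=2^{-k}c$, we have $g(x)=x-k-c_k$ on $[k-\frac14,k+\frac14]$. Run the algorithm with

$$x_0=0,\quad B_0=c,\quad \lambda_{-1}=\sigma_2=1,\quad \gamma=\tfrac14,\quad \textstyle\sum_k\varepsilon_k<\varepsilon=1,\quad \mathcal F=\{\phi(x_0)\}.$$

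We claim that iteration $k$ starts with $x_k=k$, $B_k=c_k$, $\lambda_{k-1}=1$ and $\mathcal F=\{c_k\}$. This is true for $k=0$. If it is true for $k$, then $g_k=q_k=-c_k$ and $p_k=1$. The unit step violates (4), because $-\frac34c_k^2>-1+c_k^2$. It satisfies (3), because $\frac12c_k<\frac34c_k$. Hence $\lambda_k=1$, $x_{k+1}=k+1$, and the filter becomes $\{c_{k+1}\}$. Finally $y_k=\delta_k=c_{k+1}$, so $B_{k+1}=y_k/s_k=c_{k+1}$. This proves the claim.

Thus A0 holds with $C=c$, and $R=\sqrt e\,c$. Since $h$ is periodic with simple zeros, there is $\theta>0$ such that $|h'|\ge\theta$ on $\Omega_1=\{|h|<\theta\}$. For small $c$ we have $|h|\le(1+\sqrt e)c<\theta$ on $\Omega$, and $|g'|\ge\theta/2$ on $\Omega_1$. Also $g'$ is bounded. So A0–A3 hold, while $x_k=k\to\infty$.
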